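# A Short Proof that Functional Conjugacy Implies Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orbanz (2009) states that, in a dominated Bayesian model on standard Borel spaces with strictly positive prior densities, any mapping from the data to the parameters of the posterior is a sufficient statistic. We prove this with one orthogonality identity and the separability of $L^1$. Neither the factorization theorem nor the Halmos-Savage lemma is used. The sampling model is a conditional probability, so its version matters. We obtain sufficiency at every parameter and every hyperparameter value for one version, which differs from the given one only on a prior null set. No change of version is needed if the density form of conjugacy holds at every parameter value, as it is taken to in the original proof, or if the model is continuous and the priors have full support. An example shows that the statement can fail for an arbitrary version.

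## 1 Introduction

A Bayesian model is *functionally conjugate* if its posterior is obtained by inserting a function $T(x,y)$ of the data $x$ and the hyperparameter $y$ into a fixed family of distributions. The main theorem of Orbanz (2009, Theorem 4) asserts that, for dominated models with strictly positive prior densities, each of the maps $T_y=T(\,.\,,y)$ is then sufficient in the classical sense. The original proof replaces the sampling model by an equivalent countable mixture, computes likelihood ratios against that mixture from Bayes' formula, and deals with the sets on which their denominators vanish.

None of this is needed, because a Bayesian model already comes with a suitable mixture: the marginal law $m$ of the data. In outline, the argument is as follows. Sufficiency of $T_y$ amounts to linear equations $\int u\,dP_\theta=0$ for the sampling distributions $P_\theta$, where the functions $u$ have conditional mean zero given $T_y$ under $m$. Such a function is orthogonal to all functions of $T_y$, and by conjugacy these include the posterior probabilities. For every measurable set $B$ of parameters, therefore,

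$$\int_B\Big(\int u\,dP_\theta\Big)\,\mathrm{prior}(d\theta)=\int u(x)\,\mathrm{posterior}(B|x)\,m(dx)=0\;. \tag{1}$$

Each equation thus holds for almost all $\theta$. In a dominated model, countably many such equations imply all the others, so one null set of parameters accounts for every exception.

That null set cannot always be ignored. Sec. 3 states the theorem with the role of versions made explicit, and Sec. 4 contains the complete proof.

## 2 Background

### 2.1 Formal Setting

The spaces $\Omega_x$, $\Omega_\theta$, $\Omega_y$ and $\Omega_t$ of observations, parameters, hyperparameters and posterior parameters are nonempty standard Borel spaces, with $\sigma$-algebras $\mathcal B_x,\mathcal B_\theta,\mathcal B_y,\mathcal B_t$. An observation may be a whole sample. The sampling model $P_\theta=P_X(\,.\,|\Theta=\theta)$ and the prior family $\mu_y=P_\Theta(\,.\,|Y=y)$ are Markov kernels. They are *dominated* if they have densities $f(\,.\,|\theta)$ and $g(\,.\,|y)$ with respect to $\sigma$-finite measures $\nu_X$ and $\nu_\Theta$. We write $P[u]=\int u\,dP$, and denote the marginal law of the data under the prior $\mu_y$ by

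$$m_y(A):=\int P_\theta(A)\,\mu_y(d\theta)\;. \tag{2}$$

Orbanz (2009, Sec. 2.1) defines the sampling model as a regular conditional probability of $X$ given $\Theta$, which determines it only almost surely. A *version* of the model is a Markov kernel that agrees with $P_\theta$ for $\nu_\Theta$-almost all $\theta$. Under each prior $\mu_y$, all versions give the same joint law of $\Theta$ and $X$, and hence the same posterior.

Apart from elementary properties of integrals and conditional expectations, we use two textbook facts.

**(F1)** If $m$ is a probability measure on $\Omega_x$ and $S:\Omega_x\to\Omega_t$ is measurable, there is a Markov kernel $k:\mathcal B_x\times\Omega_t\to[0,1]$ such that, for each $A\in\mathcal B_x$, $k(A,S)=\mathbb E_m[\mathbb I_A|S]$ holds $m$-a.e. (Kallenberg, 2002, Theorem 6.3).

**(F2)** If $\lambda$ is a $\sigma$-finite measure on a countably generated $\sigma$-algebra, such as $\mathcal B_x$, then $L^1(\lambda)$ is separable (Cohn, 2013, Proposition 3.4.5).

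### 2.2 Sufficient Statistics

**Definition 1 (Classical Sufficiency).** A measurable map $S:\Omega_x\to\Omega_t$ is *sufficient on* $D\subset\Omega_\theta$ if a single Markov kernel $k$ is a conditional distribution of the data given $S$ under $P_\theta$, for every $\theta\in D$.

For $D=\Omega_\theta$, this is Definition 2 of Orbanz (2009). Written out, the requirement is that $P_\theta[u_{A,C}]=0$ for all $\theta\in D$ and all the *residuals*

$$u_{A,C}(x):=\mathbb I_C(S(x))\,\big(\mathbb I_A(x)-k(A,S(x))\big)\;,\qquad A\in\mathcal B_x,\ C\in\mathcal B_t\;. \tag{3}$$

### 2.3 Earlier Arguments

The proof of Orbanz (2009) follows Halmos and Savage (1949), and rests on their lemma that a dominated family has an equivalent countable subfamily. It can be abbreviated by solving Bayes' formula for $f$ and citing the Neyman factorization theorem. This only relocates the work, since the standard proof of that theorem consists of the same mixture construction and the same division of densities. Both arguments also start from an identity between densities. To derive that identity from a hypothesis on posterior measures, one needs jointly measurable densities, and loses a null set of parameters for each $y$.

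A second line of work, which goes back to Kolmogorov (1942), defines sufficiency through the posterior. For a fixed prior, this means that $\Theta$ and $X$ are conditionally independent given the statistic. The symmetry of conditional independence then gives an almost sure form of classical sufficiency (Dawid, 1979; Florens, Mouchart and Rolin, 1990; see also Forré, 2021). This is the closest precedent for our proof. Its exceptional set depends on the statistic, and hence on $y$, and Example 2 below shows that conditional independence alone cannot remove the dependence. Florens et al. (1990) pass from almost sure statements to exact ones by assuming the prior to be *regular*: a bounded statistic whose expectation vanishes for almost all $\theta$ must have expectation zero for all $\theta$. We do not assume this property. Step 2 of the proof shows that every dominated model on $\Omega_x$ has it after one null set is removed.

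## 3 Functional Conjugacy

**Formal definition.** The following is Definition 4 of Orbanz (2009), with the defining equation of a posterior written out.

**Definition 2.** The model and the prior family are *functionally conjugate* with *posterior index* $T$ if $T:\Omega_x\times\Omega_y\to\Omega_t$ is measurable and there is a Markov kernel $\pi:\mathcal B_\theta\times\Omega_t\to[0,1]$ such that, for each $y$, $\pi(\,.\,,T_y(x))$ is a posterior under $\mu_y$. That is,

$$\int_B P_\theta[u]\,\mu_y(d\theta)=m_y\big[\pi(B,T_y)\,u\big] \tag{4}$$

for all $B\in\mathcal B_\theta$ and all measurable indicator functions $u$ on $\Omega_x$, or equivalently for all bounded measurable $u$.

The same paper also describes conjugacy in terms of densities, by requiring the posterior density to equal $q(\theta|T(x,y))$ for all values of the arguments (its Eq. (13)). Let $F(\,.\,,y)$ be the $\nu_X$-density of $m_y$, which is the denominator in Bayes' formula. We say that *the density form holds at $y$* if, for every $\theta$, there is a measurable function $q(\theta|\,.\,)\ge0$ with

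$$f(x|\theta)\,g(\theta|y)=q(\theta|T_y(x))\,F(x,y)\qquad\text{for $\nu_X$-almost all }x\;. \tag{5}$$

**Relation to sufficiency.** The theorem covers both descriptions.

**Theorem 1 (Posterior indices are sufficient).** *Let the sampling model and the prior family be dominated and functionally conjugate with posterior index $T$. Assume $0<g(\theta|y)<\infty$ for all $\theta$ and $y$.*

*(a) There is a $\nu_\Theta$-null set $N\in\mathcal B_\theta$, depending only on the sampling model and on $\nu_\Theta$, such that $T_y$ is sufficient on $\Omega_\theta\setminus N$ for every $y\in\Omega_y$. In particular, the model has a dominated version for which every $T_y$ is sufficient on all of $\Omega_\theta$.*

*(b) For the given version, $T_y$ is sufficient on all of $\Omega_\theta$ whenever the density form (5) holds at $y$.*

*(c) For the given version, every $T_y$ is sufficient on all of $\Omega_\theta$ if $\Omega_\theta$ is Polish, $\nu_\Theta$ charges every nonempty open set, and $\theta\mapsto P_\theta(A)$ is continuous for each $A\in\mathcal B_x$.*

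Part (a) has exactly the hypotheses of Orbanz's theorem, and gives its conclusion for the model regarded as a conditional probability. Part (b) is what the original proof establishes for a fixed version: it uses (5) at every $\theta$ when it passes from its Eqs. (23) and (24) to Eq. (25). Part (c) is a by-product. By Scheffé's lemma, its continuity condition holds whenever $f(x|\theta)$ is continuous in $\theta$.

**Discussion of assumptions.** The reference to versions is not a weakness of the proof. For an arbitrary fixed version, the statement is false.

*Example 1.* Let every prior be uniform on $\Omega_\theta=[0,1]$. Let $P_\theta$ be Bernoulli$(1/2)$ for $\theta>0$, and let $P_0$ be Bernoulli$(1/3)$. All densities are strictly positive. For both possible observations the posterior equals the prior, so a constant $T$ is a posterior index. A constant statistic is sufficient only if all sampling distributions coincide, and here $P_0\ne P_1$.

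In this example, (5) fails at $\theta=0$. Two densities of the same posterior need only agree for almost all $\theta$, so Def. 2 does not imply the density form. Related questions about versions, in criteria for minimal sufficiency, are treated by Cavalcante and Patriota (2026).

Domination of the sampling model is what allows one null set to serve uncountably many hyperparameters.

*Example 2.* Let all four spaces be the circle $\mathbb R/\mathbb Z$, let every prior be uniform, and take the undominated model $P_\theta=\delta_\theta$. Put $T(x,y)=x$ for $x\neq y$, and $T(y,y)=y+\frac12$. Then (4) holds with $\pi(\,.\,,t)=\delta_t$. But $T_y$ is not sufficient on any set containing both $y$ and $y+\frac12$, since $k(\,.\,,y+\frac12)$ would have to equal two different point masses. Every set of full measure contains such a pair, so the conclusion of (a) fails.

**Consequences for finite-dimensional models.** Orbanz (2009) goes on to combine sufficiency with the Pitman-Koopman lemma in order to arrive at exponential families. That step has regularity conditions of its own and is not treated here.

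## 4 Proof of Theorem 1

Taking $k$ to be the conditional distribution under a mixture of the model is the idea of Halmos and Savage (1949); our mixture is $m_y$. Step 1 is the symmetry of conditional independence recalled in Sec. 2.3, reduced to one equation. Step 2 produces the regularity property of Florens et al. (1990) by a standard separability argument.

*Proof (Theorem 1).* Let $U$ be the set of measurable functions $u:\Omega_x\to[-1,1]$ such that $P_\theta[u]=0$ for $\nu_\Theta$-almost all $\theta$. This set involves neither $y$ nor $T$.

*Step 1: The residuals belong to $U$.* Fix $y$. Let $k$ be the kernel given by (F1) for $m_y$ and $S=T_y$, and let $u$ be any of its residuals (3). Then $|u|\le1$ and $\mathbb E_{m_y}[u|T_y]=0$, so

$$m_y\big[w(T_y)\,u\big]=0\qquad\text{whenever $w$ is measurable and $w(T_y)$ is $m_y$-integrable.} \tag{6}$$

With $w=\pi(B,\,.\,)$, Eq. (4) becomes

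$$\int_B P_\theta[u]\,\mu_y(d\theta)=0\qquad\text{for all }B\in\mathcal B_\theta\;. \tag{7}$$

Hence $P_\theta[u]=0$ for $\mu_y$-almost all $\theta$. Since $g>0$, this means $u\in U$.

*Step 2: One null set serves all of $U$.* Subsets of a separable metric space are separable, so by (F2) there is a countable set $U_0\subset U$ which is dense in $U$ for the $L^1(\lambda)$ distance, where $\lambda$ is a probability measure equivalent to $\nu_X$. The set

$$N:=\bigcup_{v\in U_0}\{\theta\,:\,P_\theta[v]\neq0\} \tag{8}$$

is measurable and $\nu_\Theta$-null. Any $u\in U$ is the $L^1(\lambda)$ limit of a sequence in $U_0$. A subsequence converges $\lambda$-a.e., and hence $P_\theta$-a.e. for every $\theta$. By bounded convergence, $P_\theta[u]=0$ for all $\theta\notin N$.

Steps 1 and 2 show that every $T_y$ is sufficient on $\Omega_\theta\setminus N$. To obtain the required version, pick $\theta_0\notin N$ and replace $P_\theta$ by $P_{\theta_0}$ for $\theta\in N$. This proves (a).

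For (b), fix any $\theta$ and put $w=q(\theta|\,.\,)/g(\theta|y)$. Eq. (5) says that $w(T_y)$ is a density of $P_\theta$ with respect to $m_y$. So (6) reads $P_\theta[u]=0$, for every residual $u$.

For (c), every residual $u$ is a uniform limit of simple functions, so $\theta\mapsto P_\theta[u]$ is continuous. By Step 1 it vanishes on a dense set, and hence everywhere. $\square$

Under the density form used in the original proof, the entire argument is thus Eq. (6) and the three sentences proving (b). The factorization theorem has to handle a factor in $x$ that need not be integrable, and the countable mixture serves to cancel it. Here that factor is $F(\,.\,,y)$, which is already a probability density, so there is nothing to cancel. The appeal to (F1) cannot be avoided: if $\Omega_\theta$ is a single point, every statistic is a posterior index, and the theorem is precisely (F1).
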